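# Optimal Private Link Prediction With Protected Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of a social network often disclose a few connections and protect the rest. De and Chakrabarti introduced protected-pair differential privacy for this setting and posed the problem of maximizing the AUC of link prediction under it. We solve this problem asymptotically for every bounded latent variable model in which users disclose a constant average number of their edges. At every budget $\epsilon>0$, the optimal AUC is the value of a private inference problem on a random tree, and a polynomial-time algorithm approaches it.

The optimum has a phase transition. When degrees are uninformative, better-than-random prediction survives as $\epsilon\to0$ exactly when the root of the tree can be reconstructed. For two communities, we find the order of the optimal advantage in all five regimes.

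We also analyze collusion. We exhibit a network model in which the public edges give AUC $1/2$, yet $K$ candidates can be ranked with AUC above $0.99$ at total budget $O(K/n)$. In this model, a coalition of $t$ users raises the necessary budget to $\Theta(tK/n)$, provided that $tK\le n$ and the coalition has $o(n)$ edges.

## 1 Introduction

Link prediction (LP) ranks possible new contacts for a user. The ranking depends on other people's connections, so it can expose them. De and Chakrabarti [1] proposed that each user mark some node pairs as protected. The list shown to $u$ must then be insensitive to all the protected pairs of any one other user. They formulated the maximization of AUC under this constraint, and attacked it by learning a monotone transform of base scores and adding noise. In their experiments, the AUC barely changed with the privacy budget.

Their work leaves three questions. What is the best AUC of *any* private algorithm? Can protected connections really help at a negligible budget? What happens if recipients pool their lists?

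### 1.1 Present work

We answer these questions for networks generated by latent node types.

**The exact trade-off.** We identify the limiting optimal AUC at every budget, by proving a converse for all algorithms and giving an algorithm that matches it (Theorem 6). The budget need not be divided among the $K$ ranked candidates, as long as $K$ is small compared with the average degree.

**A phase transition.** The accuracy that remains as $\epsilon\to0$ is exactly the accuracy obtainable from the types of arbitrarily distant nodes in the public graph (Theorem 7). For two communities, the optimal advantage can be linear in $\epsilon$, a fractional power of $\epsilon$, or constant. We determine the exponent and both critical cases (Theorem 8).

**The cost of collusion.** If a coalition receives many more than $\epsilon n$ predictions, the protected data are no more useful than the types of somewhat more than $\epsilon n$ random nodes (Theorem 9). This scale is tight: in one model, crossing it takes the optimal AUC from above $0.99$ to $1/2$ (Theorem 12).

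### 1.2 Related work

The analysis in [1] bounds the loss of one algorithm in the latent space model of [2], and lists collusion as future work. Machanavajjhala et al. [3] prove worst-case limits for recommendation under edge privacy. Rates are known for latent positions under local edge privacy [4], and for community recovery under node privacy [5, 6]. These settings have no public subgraph, which is the source of the effects studied here. We know of no earlier matching bounds for LP under protected-pair privacy.

Ghosh and Kleinberg [7] study inference from private outputs when data are correlated. They consider the *worst* output, however unlikely, and find a transition where an Ising model magnetizes. Average accuracy turns out to have a different threshold, that of reconstruction on trees [8]. We borrow their use of the FKG inequality. Splitting variables into near and remote ones also underlies the Markov quilt mechanism [9]. Hopkins and Li [10] study reconstruction with corrupted leaves.

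Comparing a block model with a tree follows Mossel, Neeman and Sly [11]. Estimating each node against a reference group appears in GRAND [12], whose guarantee covers the nodes outside that group. We protect the reference nodes too, by averaging over groups as in [13, 14]. Other borrowed tools are credited where they are used.

## 2 Preliminaries

In this section, we define the network, the ranking task and the tree that governs the answer.

### 2.1 Social network and LP algorithm

Fix a standard Borel probability space $(X,\mu)$ and a symmetric measurable kernel $W:X^2\to[0,B]$ with mean $1$. The nodes $V=[n]$ have independent types $x_v\sim\mu$. Given the types, each pair is an edge of $G$ independently with probability $\rho W(x_v,x_w)$. We assume
$$\rho\to0,\qquad \Delta:=\rho n\to\infty,$$
at arbitrary rates. This includes all block models, and the distance model of [1, 2] with its edges randomly thinned. Algorithms know the model, but not the types.

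A user $u$ has $K\ge2$ candidates $v_1,\dots,v_K$, drawn independently and uniformly from $V$. An LP algorithm ranks them. Let $U_i$ be the fraction of the other candidates ranked below $v_i$, and define
$$\mathrm{AUC}=\frac1K\sum_{i=1}^K\mathbb E\big[W(x_u,x_{v_i})\,U_i\big].$$
Suppose that future links are rare and form at rates proportional to $W$. Then this is the limiting probability that a candidate who links to $u$ outranks one who does not.

### 2.2 Protected and public node pairs

Each edge of $G$ is disclosed independently with probability $d/\Delta$, where $d>0$ is fixed. The disclosed edges form the *public graph* $H$. Every other pair, whether an edge or not, is protected by both endpoints. The algorithm sees $G$ and $H$.

The *ball* of radius $L$ around $v$ consists of $v$ and the public edges touching nodes at $H$-distance less than $L$ from $v$.

### 2.3 The broadcast tree

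Let $\kappa(y)=\int W(y,z)\,d\mu(z)$. The model is *balanced* if $\kappa\equiv1$.

The broadcast tree has a root $o$ of type $y_o\sim\mu$. A node of type $y$ has $\mathrm{Poisson}(d\kappa(y))$ children, whose types are independent with law proportional to $W(y,\cdot)\,d\mu$. Let $T_L$ be the ordered tree cut at depth $L$. Nodes of depth less than $L$ are *inner*. An independent type $a\sim\mu$ represents the user.

Let $D_L$ consist of the shape $T_L$ and the types at depth exactly $L$. *Reconstruction is solvable* if the expected total variation (TV) distance between the law of $y_o$ given $D_L$ and $\mu$ does not tend to zero.

## 3 Privacy model

We first extend protected-pair privacy to coalitions, and then define its analogue on the tree.

### 3.1 Users and coalitions

**Definition 1.** Let $C\subseteq V$. Graphs $G,G'\supseteq H$ are *$C$-neighboring* if, for some $w\notin C$, they differ only in pairs $(w,z)$ with $z\notin C$. An algorithm is *$\epsilon$-private for $C$* if, for all $H$, all candidate lists and all $C$-neighboring graphs, the probability of any joint outcome shown to $C$ changes by at most a factor $e^\epsilon$.

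An algorithm is *$\epsilon$-private* if this holds for every singleton $C$. This is the definition of [1]. Our $\epsilon$ is the budget for the whole list, written $K\epsilon_p$ there.

### 3.2 Private scorers

**Definition 2.** A *depth-$L$ scorer* is a randomized map from $a$, $T_L$ and the types on $T_L$ to a number $S\in[0,1]$. For each $a$, the output must be uniform when the input is a broadcast tree. Its *value* is $\mathbb E[W(a,y_o)S]$. It is *$\epsilon$-private at a node* if, on every input, changing that node's type changes output probabilities by at most a factor $e^\epsilon$.

Any real score can be made uniform by its randomized quantile transform given $a$. This is post-processing, so it preserves privacy. Define
$$\Phi(\epsilon)=\sup\{\text{value}:\text{any depth, $\epsilon$-private at every node}\},$$
$$\Phi_L(\epsilon)=\sup\{\text{value}:\text{depth $L$, $\epsilon$-private at inner nodes}\}.$$

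## 4 Design of an optimal protocol

In this section, we show that $\Phi$ is the optimal trade-off and construct an algorithm that approaches it.

### 4.1 Problem statement

Let $\mathrm{OPT}_n(\epsilon)$ be the supremum of the AUC over all $\epsilon$-private algorithms. This is the optimization problem of [1], averaged over our model.

### 4.2 The algorithm

**Averaging over levels.** The converse naturally gives $\Phi_L$, which uses the deepest types without any protection. An algorithm must protect them. These requirements can be reconciled by cutting the tree at a random level and regrowing the rest by simulation. The value stays the same, while each node lies on the cut with probability at most $1/L$.

**Lemma 3.** *For $\epsilon>0$ and $L\ge1$,*
$$\Phi(\epsilon)\le\Phi_L(\epsilon)\le\Phi(\epsilon)+3/\sqrt{\epsilon L}.$$
*If $\epsilon L\ge16$, any scorer admissible for $\Phi_L(\epsilon)$ can be converted, at a loss of at most $3/\sqrt{\epsilon L}$, into the following form. It picks one of finitely many equal subintervals of $[0,1]$ and outputs a uniform point in it. Each subinterval has probability at least $\beta=2/(\epsilon L)$. Changing any one node's type multiplies this probability by at most $e^\epsilon-1/L$.*

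**Surrogate types.** The true types need not be identifiable. It suffices to produce substitutes that have the right law and the right kernel values.

**Lemma 4.** *Fix $\eta>0$ and a set $R\subset V$ with $\rho|R|\to\infty$. Let $\omega=(x_R,G[R])$. There is a randomized rule that computes $\tilde x_z\in X$ for $z\notin R$, using only $G[R]$ and the edges between $z$ and $R$. Given $\omega$, the pairs $(x_z,\tilde x_z)$ are i.i.d. With probability $1-o(1)$ over $\omega$, for $z\ne z'$,*
$$\mathrm{TV}\big(\mathrm{law}(\tilde x_z\mid\omega),\mu\big)\le\eta,\qquad \mathbb E\big[|W(\tilde x_z,\tilde x_{z'})-W(x_z,x_{z'})|\ \big|\ \omega\big]\le\eta.$$

**Overall algorithm.** Fix constants $L,\eta,s_0$ and a scorer of the form in Lemma 3.

> **Algorithm 1.**
> 1. Split $V$, independently of the data, into $J=\lfloor\sqrt{K\Delta}\rfloor$ nearly equal groups $R_1,\dots,R_J$.
> 2. Call a candidate *active* if its radius-$L$ ball is a tree with at most $s_0$ nodes and meets no other candidate's ball.
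> 3. For each active candidate independently, choose a uniform $j$. Compute surrogate types for $u$ and the ball from $R_j$, giving members of $R_j$ a default type. Apply the scorer.
> 4. Give inactive candidates independent uniform scores, and sort by score.

**Proposition 5.** *If $K=o(\Delta)$, Algorithm 1 is $\epsilon$-private on all graphs for large $n$.*

**Theorem 6.** *Fix $\epsilon>0$.*

1. *For any $K\ge2$, we have $\mathrm{OPT}_n(\epsilon)\le\Phi(\epsilon)+1/K+o(1)$.*
2. *If $2\le K=o(\Delta)$ and $\gamma>0$, Algorithm 1 with suitable constants has AUC at least $\Phi(\epsilon)-\gamma$ for large $n$.*

*In particular, $\mathrm{OPT}_n(\epsilon)\to\Phi(\epsilon)$ whenever $K\to\infty$ and $K=o(\Delta)$.*

The running time is polynomial in $n$, counting as one step a draw from any sampler that depends only on the model, $\epsilon$ and $\gamma$. The proofs are in Appendix A.

## 5 Privacy-accuracy trade-off

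We now study the optimum for small budgets, first for one recipient and then for coalitions.

### 5.1 Accuracy at a vanishing budget

Put $w_L=\mathbb E[W(a,y_o)\mid a,D_L]$, and let $w_L'$ be an independent copy given $a$.

**Theorem 7.** *For every model,*
$$\lim_{\epsilon\downarrow0}\Phi(\epsilon)=\frac12+\frac14\lim_{L\to\infty}\mathbb E|w_L-w_L'|.$$
*For a balanced model, this exceeds $1/2$ if and only if reconstruction is solvable.*

Thus a plateau of the kind observed in [1] can persist all the way to $\epsilon\to0$, and the theorem gives its greatest possible height. For the basic model of homophily, we can also describe the decay when there is no plateau.

**Theorem 8.** *Let $\mu$ be uniform on $\{\pm1\}$ and $W(y,z)=1+\theta yz$, with $0<\theta<1$. As $\epsilon\to0$, the optimal advantage has the following order, with constants depending on $d$ and $\theta$.*

| Regime | Order of $\Phi(\epsilon)-1/2$ |
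|---|---|
| $d\theta<1$ | $\epsilon$ |
| $d\theta=1$ | $\epsilon\log(1/\epsilon)$ |
| $d\theta^2<1<d\theta$ | $\epsilon^\alpha$, where $\alpha=\dfrac{\log(1/(d\theta^2))}{\log d}\in(0,1)$ |
| $d\theta^2=1$ | $1/\sqrt{\log(1/\epsilon)}$ |
| $d\theta^2>1$ | $1$ |

Both theorems are proved in Appendix B.

### 5.2 Collusion

Fix a coalition $C$ of $t$ users with independent candidate lists. It receives $N=tK$ predictions, which we call *slots*. We average the AUC over $C$. From here on, $\epsilon$ may depend on $n$.

Let $\mathrm{Seed}(m)$ be the best AUC of a non-private ranker that sees only $H$, the lists, the edges and types of $C$, and the types of the candidates in $m$ random slots.

**Theorem 9.** *In every model, an algorithm that is $\epsilon$-private for $C$ satisfies, for every integer $0\le m<N$,*
$$\mathrm{AUC}\le\mathrm{Seed}(m)+B\left(\sqrt{\frac{\epsilon n}{2(m+1)}}+\frac mN\right).$$

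In some models, $o(n)$ seeds are useless. The following sufficient condition is of the second moment type used in [15, 16].

**Definition 10.** Let $X$ be finite and the model balanced. For a law $\zeta$ on $X^2$, put $\Gamma(\zeta)=\mathbb E[W(y,z)W(y',z')]$, where $(y,y')$ and $(z,z')$ are independent draws from $\zeta$. The model is *quiet* if
$$\tfrac d2\log\Gamma(\zeta)<\mathrm{KL}(\zeta\,\|\,\mu\otimes\mu)$$
for every coupling $\zeta\ne\mu\otimes\mu$ of $\mu$ with itself.

The two-community model is quiet when $d\theta^2\le1$. Indeed, a coupling with correlation $r\neq0$ has $\Gamma=1+\theta^2r^2$ and $\mathrm{KL}>r^2/2$.

**Corollary 11.** *Suppose that the model is quiet, $t\Delta=o(n)$ and $\epsilon n=o(\min\{N,n\})$. Then every algorithm that is $\epsilon$-private for $C$ has AUC at most $1/2+o(1)$.*

The case $t=1$, $\epsilon=0$ shows that the public graph and the user's own edges are useless in a quiet model. Protected connections can nevertheless give almost perfect predictions at a vanishing budget.

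**Theorem 12.** *There are a quiet model, a constant $c_0$ and an algorithm such that, for large $n$ and every $K\ge2$:*

1. *the AUC exceeds $0.99$;*
2. *for every $t$, the algorithm is $(c_0tK/n)$-private for every coalition of $t$ users.*

*Conversely, if $t\Delta=o(n)$ and $tK\le n$, any constant advantage over $1/2$ in this model requires budget $\Omega(tK/n)$ for such a coalition.*

This algorithm is not efficient, and its constants are large. However, its AUC and Theorem 6(1) imply $\Phi(\epsilon)>0.99$ for every fixed $\epsilon>0$. So Algorithm 1 also exceeds $0.99$ at every fixed budget when $K=o(\Delta)$. The proofs are in Appendix C.

## 6 Conclusion

We determined the limiting optimal AUC under protected-pair privacy, identified when accuracy survives a vanishing budget, and found the scale at which collusion removes it. Our results assume a known model, random disclosure, random candidate lists and pure privacy. The exact optimum remains open for lists longer than the average degree, and for large coalitions at a constant budget.

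## 7 Broader Impact

A platform can sometimes make excellent recommendations while depending very little on any one person's protected connections. The same fact is a warning. In Theorem 12, a recipient learns much about a candidate even though $\epsilon$ vanishes, because the candidate's public friends have informative protected data. Differential privacy does not promise to prevent this inference.

# Appendix

**Roadmap.** Appendix A proves the results of Section 4. Appendix B treats small budgets, and Appendix C treats collusion. Appendix D contains the auxiliary Lemmas 13–16, which do not depend on the earlier appendices.

## A Proofs of the results in Section 4

### A.1 Proof of Lemma 3

Given a scorer and a level $\ell\ge1$, form a new scorer as follows. Keep the input through depth $\ell$, grow fresh broadcast subtrees from the types at that depth, and apply the original scorer.

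By the Markov property, the joint law of $(a,y_o,S)$ is unchanged. Privacy at depths below $\ell$ is preserved, since the regrown part does not depend on those types. Depths above $\ell$ are ignored. Cutting a deeper, fully private scorer at $\ell=L$ gives $\Phi\le\Phi_L$. The same operation shows that $\Phi_L(\epsilon)$ is nonincreasing in $L$, including at $\epsilon=0$.

If $\epsilon L<16$, the other inequality follows from $\Phi\ge1/2$ and $\Phi_L\le1$. Otherwise, take a scorer admissible for $\Phi_L(\epsilon)$ and cut it at a uniform $\ell\in\{1,\dots,L\}$. Divide $[0,1]$ into $m=\lceil\sqrt{\epsilon L}\rceil$ equal bins and resample the output within its bin. This loses at most $1/m$.

Let $y,y'$ differ at one node. At most one choice of $\ell$ equals that node's depth, so each bin probability satisfies
$$\bar p(y)\le e^\epsilon\bar p(y')+1/L.$$
Put $p=(1-m\beta)\bar p+\beta$, noting that $m\beta\le4/\sqrt{\epsilon L}\le1$. This preserves uniformity and loses at most $m\beta/2$. Finally,
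$$p(y)\le e^\epsilon p(y')+\frac1L-(e^\epsilon-1)\beta\le e^\epsilon p(y')-\frac1L\le\Big(e^\epsilon-\frac1L\Big)p(y').\qquad\square$$

### A.2 Proof of Lemma 4

**Spectral coordinates.** Assume $\eta<1$, and write $W=\sum_l\lambda_l\,\phi_l\otimes\phi_l$ in $L^2(\mu\otimes\mu)$. Choose $\tau>0$, different from every $|\lambda_l|$, such that the part $W_*$ with $|\lambda_l|>\tau$ satisfies $\|W-W_*\|_2\le\eta/4$. Write
$$W_*(y,z)=\xi(y)^\top\Lambda\,\xi(z),$$
where $\xi$ lists the retained eigenfunctions. It is bounded, because $|\phi_l|\le B/|\lambda_l|$. Let $\nu$ be the law of $\xi(y)$ for $y\sim\mu$. Let $\mathcal O$ be the group of orthogonal matrices commuting with $\Lambda$.

We use the following result of [17]. Suppose that a graph on $M$ nodes has independent edges with probabilities at most $D/M$, where $D\ge1$. Delete all edges at nodes of degree above $2D$. With probability $1-o(1)$, the resulting adjacency matrix is within $O(\sqrt D)$, in operator norm, of the original expected adjacency matrix.

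Apply this to $G[R]$ given $x_R$, with $M=|R|$ and $D=B\rho M$, and call the resulting matrix $A$. Then $A/(\rho M)$ is within $o(1)$ of $(W(x_i,x_j)/M)_{i,j\in R}$.

For any fixed spectral truncation $W'$, the law of large numbers shows that replacing $W$ by $W'$ changes the latter matrix by $\|W-W'\|_2+o(1)$ in Frobenius norm. It also shows that the vectors $(\phi_l(x_i)/\sqrt M)_{i\in R}$ are asymptotically orthonormal. Let the truncation grow slowly. By the Weyl and Davis–Kahan inequalities, the eigenvalues of $A/(\rho M)$ with magnitude above $\tau$ converge to those of $\Lambda$, and their eigenspaces converge as well.

Order these eigenvectors to match $\Lambda$, scale them to length $\sqrt M$, and let $e_i$ be the rows of the resulting matrix. If there is the wrong number of them, the rule returns a default type. We have shown that, for some $O=O(\omega)\in\mathcal O$,
$$\frac1M\sum_{i\in R}\|e_i-O\xi(x_i)\|^2\to0\quad\text{in probability}.\tag{1}$$

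For $z\notin R$, put
$$e_z=\frac{\Lambda^{-1}}{\rho M}\sum_{i\in R:\ i\sim z}e_i .$$
Given $\omega$ and $x_z$, its total variance is $O(1/(\rho M))$. Its mean is $\Lambda^{-1}M^{-1}\sum_iW(x_z,x_i)e_i$. By (1), the law of large numbers and $\Lambda^{-1}O\Lambda=O$,
$$\mathbb E\big[\|e_z-O\xi(x_z)\|^2\mid\omega\big]\to0\quad\text{in probability}.\tag{2}$$

**Returning to types.** Fix a small $\sigma>0$. Choose $Q\in\mathcal O$ to minimize, within $\sigma^2$, the 1-Wasserstein distance between $\nu$ and the empirical law of $(Qe_i)_{i\in R}$. A fixed finite net of $\mathcal O$ and a fixed finite approximation of $\nu$ suffice for this.

By (1), the choice $O^{-1}$ has distance $o(1)$. By (1) and (2), the law of $Qe_z$ given $\omega$ is therefore within Wasserstein distance $\sigma^2+o(1)$ of $\nu$.

Let $g_z=Qe_z+\sigma\mathcal N$, with $\mathcal N$ standard Gaussian. Draw $\tilde x_z$ from the conditional law of $y\sim\mu$ given $\xi(y)+\sigma\mathcal N'=g_z$, where $\mathcal N'$ is another standard Gaussian.

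Gaussians with covariance $\sigma^2I$ and means $b,b'$ have TV distance at most $\|b-b'\|/\sigma$. Hence $(\tilde x_z,g_z)$ is within TV distance $\sigma+o(1)$ of $(y,\xi(y)+\sigma\mathcal N')$. This proves the first bound for small $\sigma$. With (2) and the boundedness of $\xi$, it also gives
$$\mathbb E\big[\|\xi(\tilde x_z)-QO\xi(x_z)\|\mid\omega\big]=O(\sigma)+o(1).$$
Since $QO$ preserves the bilinear form $\Lambda$, the second bound holds for $W_*$ with error $O(\sigma)+o(1)$. Replacing $W_*$ by $W$ costs at most $\eta/2+O(\sigma)+o(1)$. Take $\sigma$ small. $\square$

### A.3 Proof of Proposition 5

Whether a candidate is active depends only on $H$ and the list. Change the protected pairs of $w\ne u$, and let $R_{j_0}$ contain $w$. For $j\ne j_0$, the graph $G[R_j]$ is unchanged, as are the edges from any $z\ne w$ to $R_j$. So all surrogate types other than that of $w$ can be coupled to agree.

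Group $j_0$ contributes at most $1/J$ to a bin probability, and each such probability is at least $\beta$. A candidate whose ball avoids $w$ thus has likelihood ratio at most $1+1/(\beta J)$. At most one active ball contains $w$, and it incurs a further factor $e^\epsilon-1/L$. The joint ratio is at most
$$(e^\epsilon-1/L)\exp\big(K/(\beta J)\big).$$
This is at most $e^\epsilon$ for large $n$, since $K/J\to0$. $\square$

### A.4 Proof of Theorem 6

**Achievability.** By symmetry, $\mathrm{AUC}=\mathbb E[W(x_u,x_{v_1})\mathbf 1\{S_1>S_2\}]$. We have $J\to\infty$ and $\rho|R_j|\sim\Delta/J\to\infty$.

By Lemma 13 and $K=o(n)$, the first two candidates are active except with probability $2\Pr(|T_L|>s_0)+o(1)$. With probability $1-o(1)$, their chosen groups are distinct and avoid $u$ and both balls. We may therefore compute the balls after deleting these two groups.

Condition on the data $\omega$ of both groups, assuming the conclusions of Lemma 4. The other nodes have i.i.d. true and surrogate types. Given the true types, the public graph on these nodes is independent of the surrogates. By Lemma 13, we may replace the two balls by independent broadcast trees, independent of $u$, whose types pass independently through the surrogate channels.

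Lemma 4 gives $\mathbb E|\kappa(\tilde x_z)-\kappa(x_z)|\le(1+B)\eta$. For a fixed shape $T$, the density $f_T$ in (5) is a bounded Lipschitz function of finitely many values of $W$ and $\kappa$. So, with i.i.d. pairs $(x_w,\tilde x_w)$ on $T$,
$$\mathbb E|f_T(x)-f_T(\tilde x)|=O_T(\eta).$$
Together with the TV bound of Lemma 4, this yields, uniformly over $|g|\le1$,
$$\mathbb E[f_T(x)g(\tilde x)]=\int f_T\,g\,d\mu^{T}+O_T(\eta).$$
Sum over finitely many shapes that carry most of the mass. The surrogate input to the scorer is then within TV distance $\delta(\eta)$ of a true input, where $\delta(\eta)\to0$ as $\eta\to0$.

In particular, $S_2$ is within $\delta(\eta)$ of uniform, conditionally on everything concerning $u$ and the first tree. Replacing $W(x_u,x_{v_1})$ by its surrogate value costs at most $\eta$. The AUC is therefore at least the scorer's value minus
$$\eta+2B\delta(\eta)+2B\Pr(|T_L|>s_0)+o(1).$$
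Choose $L$ and the scorer by Lemma 3, and then choose $s_0$ and $\eta$.

**Converse.** Fix an $\epsilon$-private algorithm and a depth $L$. Choose a uniform index $i\in[K]$, and let $\mathcal I$ be the inner nodes of the ball around $v_i$. Let $Z$ consist of $H$, the list, $i$, the edges at $u$, and the types outside $\mathcal I$.

Let $\mathcal E$ be the event that the ball is a tree, that it avoids $u$, and that $u$ has no $G$-neighbor in $\mathcal I$. Write $b(w)$ for the number of nodes in the ball around $w$. The expected number of such neighbors is at most
$$\frac1n\sum_w\mathbb E[\mathbf 1\{w\sim u\}\,b(w)]=O(\sqrt\rho),$$
by Cauchy–Schwarz and Lemma 13. Hence $\Pr(\mathcal E)\to1$.

On $\mathcal E$, the density of $x_{\mathcal I}$ given $Z$ is proportional to a product of three kinds of factors:

- $W$ for each edge of the ball;
- $1-\rho W$ for each pair joining $u$ to $\mathcal I$;
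- $1-dW/n$ for every other pair touching $\mathcal I$.

Since $|\mathcal I|$ is bounded in probability, this product equals
$$(1+o(1))\prod_{\text{ball edges}}W\ \prod_{w\in\mathcal I}e^{-d\kappa_n(x_w)},\qquad\kappa_n(y)=\frac1n\sum_{z\notin\mathcal I}W(y,x_z).$$
We have $\|\kappa_n-\kappa\|_{L^1(\mu)}\to0$ in probability. With $\kappa$ in place of $\kappa_n$, the normalizing constant is almost surely positive on the broadcast tree. By Lemma 13, it is bounded away from zero in probability on the graph. Comparing with (5), the law of $x_{\mathcal I}$ given $Z$ is within expected TV distance $o(1)$ of the tree law of the inner types given $D_L$.

Now define a score on the tree. On input $(a,T_L,y)$:

1. Draw $Z$ from its conditional law given $\mathcal E$, $x_u=a$ and the ball data $D_L$. Output $0$ if the shape is impossible.
2. Give $\mathcal I$ the inner types of $y$.
3. Draw the remaining pairs of $G$ independently, with probabilities $(\rho-d/n)W/(1-dW/n)$.
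4. Run the algorithm and output $U_i$.

Changing one inner type leaves the law of $Z$ unchanged, and the two graphs can be coupled to be $\{u\}$-neighboring. So the score is $\epsilon$-private at inner nodes.

On a broadcast tree, $(a,y_o,\text{score})$ is within TV distance $o(1)$ of $(x_u,x_{v_i},U_i)$. Given $x_u$, the rank $U_i$ is uniform on $\{0,\frac1{K-1},\dots,1\}$. Thus the score's distribution function given $a$ is within $1/K+o(1)$ of the identity, with the $o(1)$ averaged over $a$. The quantile transform therefore changes its value by at most $1/K+o(1)$. We obtain
$$\mathrm{AUC}\le\Phi_L(\epsilon)+1/K+o(1),$$
uniformly over algorithms. Apply Lemma 3 and let $L\to\infty$. $\square$

## B Proofs of the results in Section 5.1

### B.1 Proof of Theorem 7

A scorer admissible for $\Phi_L(0)$ sees only $(a,D_L)$, so its value is $\mathbb E[w_LS]$. By rearrangement, the quantile transform of $w_L$ is optimal. Hence
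$$\Phi_L(0)=\tfrac12\mathbb E\max(w_L,w_L')=\tfrac12+\tfrac14\mathbb E|w_L-w_L'|.$$
This is nonincreasing in $L$. By Lemma 3, $\lim_L\Phi_L(0)\le\Phi(\epsilon)$ for every $\epsilon>0$.

Conversely, take a scorer admissible for $\Phi_L(\epsilon)$ and resample its inner types given $D_L$. The new scorer is admissible for $\Phi_L(0)$. Each changed type moves the output law by at most $\epsilon$ in TV, so
$$\Phi(\epsilon)\le\Phi_L(\epsilon)\le\Phi_L(0)+B\epsilon\,\mathbb E|T_L|.$$
Let $\epsilon\to0$ and then $L\to\infty$.

In a balanced model, $\mathbb E[w_L\mid a]=1$. So the limit equals $1/2$ exactly when $\mathbb E|w_L-1|\to0$. This holds if reconstruction is unsolvable.

For the other direction, condition on $y_o=a$. Then $D_{L+1}$ consists of $\mathrm{Poisson}(d)$ independent samples, each with density $w_L(a,\cdot)$ relative to the law of $D_L$. Its expected TV distance from a law not depending on $a$ is at most $d\,\mathbb E|w_L-1|$. If this tends to zero, reconstruction is unsolvable. $\square$

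### B.2 Proof of Theorem 8

Put $\lambda=d\theta^2$. Let $\Psi(\epsilon)$ be the supremum of $\mathbb E[y_oF]$ over finite-depth functions $F\in[-1,1]$ that change by at most $\epsilon$ when one type is flipped. We claim that
$$\theta\Psi(\epsilon)/8\le\Phi(\epsilon)-1/2\le\theta\Psi(\epsilon).$$
A scorer has value $1/2+\theta\,\mathbb E[ay_oS]$, and its mean output is such a function for each $a$. This gives the upper bound. For the lower bound, output a bit with mean $1/2+aF/4$, which is $\epsilon$-private. After the quantile transform, the two bit values have mean scores that differ by $1/2$.

**Upper bound.** Condition on the tree and on all types of depth at least $\ell$. Let $m_\ell$ be the conditional mean of $y_o$, and put $r_\ell=\mathbb Em_\ell^2$.

The remaining types form a ferromagnetic Ising model with external fields and coupling $J_0=\operatorname{artanh}\theta$. By the FKG inequality, increasing functions are nonnegatively correlated. The function $\frac\epsilon2\sum_{|w|<\ell}y_w-F$ is increasing, where $|w|$ denotes depth. So, conditionally,
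$$\mathrm{Cov}(y_o,F)\le\frac\epsilon2\sum_{|w|<\ell}\mathrm{Cov}(y_o,y_w).$$
The types along a path form a Markov chain. A child's conditional mean is affine in its parent's type, with slope $\frac12(\tanh(h+J_0)-\tanh(h-J_0))\in[0,\theta]$ for some field $h$. Thus $\mathrm{Cov}(y_o,y_w)\le\theta^{|w|}$, and
$$\Psi(\epsilon)\le\frac\epsilon2\sum_{j<\ell}(d\theta)^j+\sqrt{r_\ell}.\tag{3}$$

We bound $r_\ell$ by a known recursion [8, 18], whose proof we include. Take two observations that are independent given $y_o$, with symmetrically distributed posterior means $p$ and $q$. Their joint law has density $1+pq$ relative to the product of their marginals. The combined posterior mean is $m=(p+q)/(1+pq)$. Using $1/(1+pq)\ge1-pq$ and symmetry,
$$1-\mathbb Em^2=\mathbb E_{\otimes}\frac{(1-p^2)(1-q^2)}{1+pq}\ge(1-\mathbb Ep^2)(1-\mathbb Eq^2).$$
Each child contributes an observation whose posterior mean is distributed as $\theta m_\ell$. Averaging over the Poisson number of children gives $r_{\ell+1}\le1-e^{-\lambda r_\ell}$. Hence $r_\ell\le\lambda^\ell$. When $\lambda=1$, the inequality $1-e^{-r}\le2r/(2+r)$ gives $r_\ell\le2/(\ell+2)$.

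The first four upper bounds follow from (3) by taking, respectively, $\ell\to\infty$, $\ell$ a large multiple of $\log(1/\epsilon)$, $d^\ell\asymp\epsilon^{-2}$, and $d^\ell\asymp\epsilon^{-1}$. The fifth is trivial.

**Lower bound.** If $d\theta<1$, use $F=\epsilon y_o/2$. Otherwise $d>1$. Put
$$s=\epsilon/2,\qquad Y_\ell=\sum_{|w|\le\ell}y_w,\qquad b_\ell=\mathbb E[y_o\sin(sY_\ell)],\qquad c_\ell=\mathbb E\cos(sY_\ell).$$
Then $\Psi(\epsilon)\ge b_\ell$ and $b_0=\sin s$. Conditioning on $y_o=1$, the compound Poisson formula gives
$$c_{\ell+1}+ib_{\ell+1}=e^{is}\exp\big(d(c_\ell+i\theta b_\ell-1)\big),$$
and therefore
$$b_{\ell+1}=e^{-d(1-c_\ell)}\sin(s+d\theta b_\ell).$$
Let $v_\ell=s^2\mathbb EY_\ell^2$. Each of $s^2$, $b_\ell^2$ and $1-c_\ell$ is at most $v_\ell$. So, for a constant $C_1=C_1(d)$,
$$b_{\ell+1}\ge(1-C_1v_\ell)(s+d\theta b_\ell)$$
whenever $b_\ell\ge0$ and $C_1v_\ell\le1$. If $C_1\sum_{\ell<L}v_\ell\le1/2$, induction gives
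$$b_L\ge\frac s4\sum_{j\le L}(d\theta)^j.\tag{4}$$

The sum of the types at depth $\ell$ has second moment $z_\ell=dz_{\ell-1}+(d\theta)^{2\ell}$, with $z_0=1$. Thus $z_\ell=d^\ell\sum_{j\le\ell}\lambda^j$. Since $d>1$, Minkowski's inequality gives $\sum_{\ell<L}v_\ell=O(s^2z_L)$.

Take the largest $L$ for which $s^2z_L$ is below a sufficiently small constant. Then (4) applies, $s\asymp z_L^{-1/2}$ and $L\asymp\log(1/\epsilon)$. For $d\theta=1$, we get $b_L\gtrsim\epsilon L$. For $d\theta>1$, we get
$$b_L\gtrsim\Big(\lambda^L\Big/\sum_{j\le L}\lambda^j\Big)^{1/2}.$$
This has order $\epsilon^\alpha$, $L^{-1/2}$ or $1$, according as $\lambda<1$, $\lambda=1$ or $\lambda>1$. $\square$

## C Proofs of the results in Section 5.2

### C.1 Proof of Theorem 9

We combine the information bound for pure privacy [19] with the pinning argument of [20].

Let $Y$ be the coalition's rankings. Let $Z_0$ consist of $H$, the lists, and the edges and types of $C$. The graph formed by $H$ and the edges at $C$ is determined by $Z_0$. It can be reached from $G$ in at most $n$ steps between $C$-neighboring graphs. The output laws on these two graphs thus have KL divergence at most $\epsilon n$, and so
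$$I(Y;x\mid Z_0)\le\epsilon n.$$

Order the slots by an independent uniform permutation $\pi$. Let $Z_i$ add the first $i$ slots and their types to $Z_0$. By the chain rule, for some $0\le i\le m$,
$$I\big(Y;\text{type in slot }\pi(i+1)\ \big|\ Z_i,\pi(i+1)\big)\le\frac{\epsilon n}{m+1}.$$
For a slot $s$, let $W_s$ be the kernel value of its user and candidate, and put $\hat w_s=\mathbb E[W_s\mid Z_i]$. The user's type is part of $Z_i$. So Pinsker's inequality gives
$$\mathrm{AUC}=\mathbb E[W_{\pi(i+1)}U_{\pi(i+1)}]\le\mathbb E[\hat w_{\pi(i+1)}U_{\pi(i+1)}]+B\sqrt{\frac{\epsilon n}{2(m+1)}}.$$
Given $(Z_i,Y)$, the slot $\pi(i+1)$ is within TV distance $m/N$ of uniform. Finally, $\sum_s\hat w_sU_s$ is maximized by sorting each list by $\hat w$. That ranker has AUC at most $\mathrm{Seed}(m)$. $\square$

### C.2 Proof of Corollary 11

Take $m=\lfloor\sqrt{\epsilon n\min\{N,n\}}\rfloor$. Then $m=o(\min\{N,n\})$, and both error terms in Theorem 9 vanish.

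Let $Z$ consist of $H$, the edges and types of $C$, and the seed nodes with their types. Given $(x,H)$, the at most $tn$ protected pairs at $C$ are independent. Each has KL divergence $O(\rho)$ from $\mathrm{Bernoulli}(\rho)$. Hence
$$I(x;Z\mid H)\le O(t\Delta)+(t+m)\log|X|=o(n).$$
The candidates in unseeded slots are uniform and independent of $(x,Z)$. By Lemma 14 and balance, their posterior mean kernel values tend to $1$ in $L^1$. Seeded slots contribute at most $Bm/N$, and ranks average to $1/2$. So $\mathrm{Seed}(m)\le1/2+o(1)$. $\square$

### C.3 Proof of Theorem 12

**Proof sketch.** The public edges impose constraints on the types. These constraints are too few to identify the true assignment, but enough to make it locally rigid. The protected edges indicate roughly where it lies, and this indication survives changes to linearly many users.

**The model.** Fix a large integer $k$. Let $\mu$ be uniform on $X=\mathbb F_{53}^k\setminus\{0\}$, and put $q=|X|$. Call $y,z$ *compatible* if $\langle y,z\rangle=1$. Set
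$$W(y,z)=c\,\mathbf 1\{y,z\text{ compatible}\},\qquad c=53-53^{1-k},\qquad d=1.05k.$$
The model is balanced and $W$ has distinct rows. It is quiet by Lemma 15, so the converse follows from Corollary 11.

A *solution* is an assignment of types that makes every public edge compatible. The true assignment $x$ is a solution. With $\delta$ as in Lemma 16, call $v$ *frozen* if every solution within Hamming distance $\delta n$ of $x$ agrees with $x$ at $v$.

Fix $\eta>0$, sufficiently small in terms of $k$. Say that $G$ *fits* $x$ if each type occurs at least $n/(2q)$ times and, for all $S,T\subseteq V$,
$$\Big|e_G(S,T)-\rho\sum_{v\in S,\,w\in T}W(x_v,x_w)\Big|\le\eta\rho n^2.$$
Here $e_G$ counts ordered adjacent pairs. By Bernstein's inequality, the displayed condition fails with probability at most $4^ne^{-\Omega(\rho n^2)}=o(1)$. So the true graph fits the true types with probability $1-o(1)$.

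**The algorithm.** We use distance to a set of inputs, as in inverse sensitivity mechanisms [22]. Let $\mathcal G_{uv}$ be the set of graphs that fit some solution in which $u$ and $v$ are compatible. It depends only on $H$.

Let $r_{uv}(G)$ be the least number of nodes whose pairs must be rewritten to put $G$ in $\mathcal G_{uv}$, or infinity if that set is empty. With $\gamma=10^{-6}$, draw for each slot an independent bit with mean
$$\gamma+(1-2\gamma)\max\{0,\ 1-r_{uv}(G)/(\eta n)\}.$$
Rank by these bits, breaking ties randomly.

**Privacy.** Rewriting one node changes $r_{uv}$ by at most $1$. Each bit therefore has likelihood ratio at most $1+1/(\gamma\eta n)$. This proves part 2 with $c_0=1/(\gamma\eta)$.

**Accuracy.** Suppose that $G$ fits $x$ and that $u,v$ are frozen. If $x_u,x_v$ are compatible, then $r_{uv}=0$. We show that otherwise $r_{uv}>\eta n$.

Suppose that $G'$ fits a solution $x'$ and arises from $G$ by rewriting at most $\eta n$ nodes. Write $y\sim y'$ if at least $\eta^{1/4}n$ of the other nodes $w$ have $(x_w,x'_w)=(y,y')$. For small $\eta$, every type on either side is related to some type.

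If $y\sim y'$ and $z\sim z'$, apply both fitting conditions to the two corresponding sets of nodes. This gives $|W(y,z)-W(y',z')|\le2\sqrt\eta$, so the two values are equal. Since the rows of $W$ are distinct, $\sim$ is a bijection $\sigma$ that preserves $W$.

Thus $\sigma^{-1}x'$ is a solution within distance $(\eta+q^2\eta^{1/4})n\le\delta n$ of $x$. It agrees with $x$ at $u$ and $v$, so $W(x'_u,x'_v)=W(x_u,x_v)$. This proves the claim.

By Lemma 16, each bit therefore equals the compatibility indicator except with probability $\gamma+e^{-\Omega(k)}+o(1)$. Ranking by the exact indicators has AUC $1-1/(2c)-o(1)$. Each comparison involves two bits and $W\le53$, so
$$\mathrm{AUC}\ge1-\frac1{2c}-106\big(\gamma+e^{-\Omega(k)}\big)-o(1)>0.9904$$
for large $k$ and $n$. $\square$

## D Auxiliary lemmas

For an ordered tree $T$ of depth at most $L$, in which $w$ has $c_w$ children, the broadcast tree has the following density relative to $\mu^T$:
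$$f_T(y)=\prod_{w\text{ inner}}\frac{e^{-d\kappa(y_w)}d^{c_w}}{c_w!}\prod_{(w,z)\in T}W(y_w,y_z).\tag{5}$$

The first lemma is the standard local limit of an inhomogeneous random graph.

**Lemma 13.** *Fix $L$. The size of a ball has bounded second moment. The type of $u$ and the typed balls around two independent uniform nodes converge in TV to $a$ and two broadcast trees, all independent. This remains true after deleting a fixed set of $o(n)$ nodes.*

*Proof.* Ball sizes are dominated by a branching process with $\mathrm{Binomial}(n,dB/n)$ offspring. Order children by node number. A shape $T$ then has $(1+o(1))n^{|T|-1}/\prod_wc_w!$ placements at a given root. Each edge contributes a factor $dW/n$. The probability that the inner nodes have no other edges tends to $\prod_we^{-d\kappa(y_w)}$. The same count applies to two disjoint shapes avoiding $u$. So the joint densities converge pointwise, and Scheffé's lemma applies. $\square$

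**Lemma 14.** *In a quiet model, suppose that $Z$ includes $H$ and $I(x;Z\mid H)=o(n)$. Then*
$$\frac1n\sum_v\mathbb E\,\mathrm{TV}\big(\mathrm{law}(x_v\mid Z),\mu\big)\to0.$$

*Proof.* Let $\mathbb Q$ be the Erdős–Rényi law with edge probability $d/n$. Let $\mathcal L_x$ be the likelihood ratio of $H$ given $x$ relative to $\mathbb Q$, and put $\mathcal L=\mathbb E_x\mathcal L_x$. For assignments $x,x'$, let $\hat\zeta$ be the empirical law of $(x_v,x_v')$.

Fix $r>0$ and a small $\delta>0$. Let $\mathcal A$ be the event that:

- $H$ has at most $(d/2+\delta)n$ edges;
- the marginals of $\hat\zeta$ are within $\delta$ of $\mu$;
- $\hat\zeta$ is at distance at least $r$ from $\mu\otimes\mu$.

On $\mathcal A$, the non-edges contribute a factor $e^{O(\delta n)+O(1)}$ to $\mathcal L_x\mathcal L_{x'}$. Given its number of edges $M$, a graph from $\mathbb Q$ is uniform. By Maclaurin's inequality, the edge factors then have expected product at most $(\Gamma(\hat\zeta)+O(1/n))^M$.

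For independent $x,x'$, each of the polynomially many values of $\hat\zeta$ has probability at most $e^{-n\mathrm{KL}(\hat\zeta\|\mu\otimes\mu)}$. The continuous function $\mathrm{KL}-\frac d2\log\max(\Gamma,1)$ has a positive minimum over couplings at distance at least $r$ from $\mu\otimes\mu$. So, for small $\delta$, some $b>0$ and large $n$,
$$\mathbb E_{x,x'}\mathbb E_{\mathbb Q}[\mathcal L_x\mathcal L_{x'}\mathbf 1_{\mathcal A}]\le e^{-2bn}.$$

Let $\Pi$ be the law of $H$ together with two independent posterior samples given $H$. Its density is $\mathcal L_x\mathcal L_{x'}/\mathcal L$. Also, $\Pi(\mathcal L<e^{-bn})\le e^{-bn}$. Therefore $\Pi(\mathcal A)\le2e^{-bn}$.

Let $P$ be the corresponding law with posterior samples given $Z$. Then
$$\mathrm{KL}(P\|\Pi)=I(x;x'\mid H)\le I(x;Z\mid H)=o(n),$$
and so $P(\mathcal A)\le(o(n)+\log2)/\log(1/\Pi(\mathcal A))\to0$. The first two conditions of $\mathcal A$ hold with probability $1-o(1)$ under $P$. Hence $\hat\zeta\to\mu\otimes\mu$. It follows that, for each $y$,
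$$\frac1n\sum_v\mathrm{Var}\big(\Pr(x_v=y\mid Z)\big)=\mathbb E_P\hat\zeta(y,y)-\mu(y)^2\to0.\qquad\square$$

**Lemma 15.** *The model of Appendix C.3 is quiet for large $k$.*

*Proof.* The square of the compatibility matrix is $53^{k-1}I+53^{k-2}(\mathbf 1\mathbf 1^\top-P)$. Here $P$ indicates proportional vectors, and is positive semidefinite. So the kernel $W_0=W-1$ has squared operator norm at most $53/q$ on $L^2(\mu)$.

Let $\zeta$ be a coupling with density $1+h$ relative to $\mu\otimes\mu$, so that $-1\le h\le q$. Put $\psi(h)=(1+h)\log(1+h)-h$ and $D=\mathrm{KL}(\zeta\|\mu\otimes\mu)=\mathbb E\psi(h)$. Since $W_0$ annihilates constants,
$$\Gamma(\zeta)=1+\langle h,(W_0\otimes W_0)h\rangle.$$

Let $A=q/k^4$, $h_2=h\mathbf 1\{h>A\}$, $h_1=h-h_2$ and $s=\mathbb Eh_2$. We have $\psi(h)\ge h^2/(2+2A)$ for $h\le A$, and $\psi(h)\ge h(\log A-1)$ for $h>A$. Hence
$$\|h_1\|_2^2\le(2+2A)D,\qquad s\le\frac D{\log A-1},\qquad\|h_2\|_2^2\le qs\le qD.$$
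The terms involving $h_1$ contribute at most
$$\frac{53}q\big(\|h_1\|_2^2+2\|h_1\|_2\|h_2\|_2\big)=O(D/k^2).$$

For the remaining term, use $W_0(y,z)W_0(y',z')\le\frac12\big(W_0(y,z)^2+W_0(y',z')^2\big)$. Pointwise, $W_0^2=(c-1)+(c-2)W_0$. Each marginal $g$ of $h_2$ satisfies $0\le g\le1$ and $\mathbb Eg=s$, so $\|g\|_2^2\le s$. Thus
$$\langle h_2,(W_0\otimes W_0)h_2\rangle\le52s^2+53\sqrt{53/q}\;s.$$
Since $\log(1+z^2)\le z$ for $z\ge0$, we obtain, uniformly in $\zeta$ as $k\to\infty$,
$$\frac d2\log\Gamma(\zeta)\le0.525k\big(\sqrt{52}\,s+O(D/k^2)\big)\le\Big(\frac{0.525\sqrt{52}}{\log53}+o(1)\Big)D.$$
The displayed constant is less than $0.96$. $\square$

The last lemma adapts the core argument used for frozen variables in random constraint satisfaction [21].

**Lemma 16.** *In the model of Appendix C.3, there is $\delta=\Theta(k^{-3})$ such that each node is frozen with probability at least $1-e^{-\Omega(k)}-o(1)$.*

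*Proof.* Public edge probabilities are at most $53d/n$. A union bound shows that the expected number of $s$-node sets spanning at least $3s/2$ public edges is at most $\big(C_2k^{3/2}\sqrt{s/n}\big)^s$, for an absolute constant $C_2$. Choose $\delta=\Theta(k^{-3})$ so that the base is at most $1/2$ for $s\le\delta n$. The sum over $1\le s\le\delta n$ then tends to zero. We may therefore assume:

$(*)$ Every nonempty set $S$ of at most $\delta n$ nodes spans fewer than $3|S|/2$ public edges.

Call $v$ *weak* if some type $z\ne x_v$ is compatible with the true types of all but at most four of its public neighbors. Given $x_v$, the neighbors' types are independent and uniform on an affine hyperplane. Each is compatible with $z$ with probability at most $1/53$. So
$$\Pr(v\text{ weak})\le\Pr\big(\mathrm{Poisson}(1.05k)<1.02k\big)+53^k\sup_{j\ge1.02k}j^4\,53^{4-j}+o(1)=e^{-\Omega(k)}+o(1).$$
By Markov's inequality, except with probability $e^{-\Omega(k)}$, the number $n_0$ of weak nodes is at most $e^{-\Omega(k)}n\le\delta n/2$.

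Start with the weak nodes, and repeatedly add any node that has three public neighbors in the current set. If $n_0>0$ and the set reached size $2n_0$, it would span at least $3n_0$ edges, contradicting $(*)$. So the final set $S$ has at most $2n_0$ nodes.

Let $x'$ be a solution within distance $\delta n$ of $x$, and let $S'$ be the set of nodes outside $S$ where the two differ. A node $v\in S'$ is not weak, so at least five of its public neighbors have also changed type. At most two of them lie in $S$. Thus $S'$ has minimum degree at least three, and $(*)$ forces it to be empty.

Every node outside $S$ is therefore frozen. By exchangeability, all nodes have the same probability of being frozen, which proves the lemma. $\square$
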